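# Clock Skew Determines Communication Acceleration on Every Time-Varying Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately $N$ clients can minimize an average of convex functions when their messages follow an arbitrary pattern, with no server and no assumption on connectivity, delays, or participation. We attach to each pattern a number $\Lambda$, which measures how far the clients' logical clocks can advance while their skew stays bounded in every consistent snapshot. We prove that $\Lambda$ plays the role of the number of communication rounds, up to a factor $\mathcal O(\log N)$, for every individual pattern. This holds in the nonsmooth convex, nonsmooth strongly convex, and smooth strongly convex regimes. The upper bound is attained by one deterministic algorithm that does not know the pattern. The lower bound holds in high dimension for all randomized protocols, even those that know the pattern, use unlimited local computation, and send exponentially long messages.

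## 1. Introduction

The subject of this paper is communication acceleration in federated and decentralized learning when communication does not come in complete rounds.

Complete rounds are well understood. After $T$ rounds, the error is of order $1/T$ for Lipschitz convex costs and $1/T^2$ under strong convexity [11, 17]. For smooth costs with condition number $\kappa$, it is $\exp(-\Theta(T/\sqrt\kappa))$. Matching lower bounds were proved in [3] under a structural assumption on the algorithm. Park and Xu [15] derived from a dual formulation a deterministic algorithm, DualFL, which accepts arbitrary local solvers and accelerates communication without smoothness. It needs every client in every round, and they left partial participation open.

Results for less regular communication usually concern a class of networks described by one worst-case parameter. For static graphs, this is the diameter or the eigengap [16, 17]; see [7] for heterogeneous delays. For time-varying graphs, it is a uniform bound on the condition numbers of the gossip matrices [8, 9]; see [6] for slowly varying graphs. The lower bounds in [8, 9] exhibit one bad sequence of graphs in the class, so they do not say what can be done on a given sequence. For periodic updates, Zhang and Jaillet [21] obtained rates that depend on an average of the periods. Tyurin [18] treated arbitrary worker speeds for stochastic gradient methods with a server. Arbitrary dependency graphs appear in [20], but there all machines query the same objective.

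We ask for the optimal error on each given network. The answer uses two notions from distributed systems, causal order and consistent snapshots [4, 10]. Let every client keep a clock that may advance only when the client acts, and require the clocks to have standard deviation at most one in every consistent snapshot. The furthest that such clocks can advance is the effective number of rounds. More precisely, we obtain the following results.

- On every network, no protocol converges faster than this effective number of rounds allows.
- A deterministic algorithm, called ClockFL, attains the effective number of rounds up to a factor $\mathcal O(\log N)$, on all networks simultaneously.
- On every network, almost every client is such a near-optimal location for a fixed server. Thus peer-to-peer protocols gain at most a factor $\mathcal O(\log N)$ in effective rounds over a server, and this factor is sharp.
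- If the network is known in advance, four vectors per message suffice.

Section 2 sets up the model, and Section 3 states the algorithm and the theorems. Section 4 reduces the message size. Section 5 gives examples and comparisons. The main proofs are in Section 6, and Section 7 lists what remains open.

## 2. Problem description

There are $N\ge2$ clients, and client $j$ holds a convex function $f_j\colon\mathbb R^d\to\mathbb R$. The problem is

$$
\min_{\theta\in\mathbb R^d}\Big\{E(\theta):=\frac1N\sum_{j=1}^Nf_j(\theta)+\frac\mu2\|\theta\|^2\Big\}.\tag{2.1}
$$

We write $\theta^*$ for a minimizer and consider three regimes, whose parameters are known.

- **(A)** $\mu=0$, each $f_j$ is $G_j$-Lipschitz with $\frac1N\sum_jG_j^2\le G^2$, and $\|\theta^*\|\le R$.
- **(B)** $\mu>0$, and each $f_j$ is $G_j$-Lipschitz with $\frac1N\sum_jG_j^2\le G^2$.
- **(C)** $\mu>0$, each $f_j$ is $L$-smooth, $\kappa=L/\mu\ge1$, and $\|\theta^*\|^2+\frac1{\mu LN}\sum_j\|\nabla f_j(\theta^*)\|^2\le R^2$.

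In (A) and (B) we put $\kappa=\infty$. A bar denotes an average over the clients. For $p\in\mathbb R^N$, let $|p|_N^2=\frac1N\sum_jp_j^2$ and $\operatorname{sd}(p)=|p-\bar p\mathbf 1|_N$. Throughout, $\ell=\lceil\log_2N\rceil$.

### 2.1. Networks and protocols

A *network* is a finite directed acyclic graph on a set $V$ of $n$ *events*. We write $v\preceq v'$ if there is a path from $v$ to $v'$, and $v\prec v'$ if also $v\ne v'$. Each event $v$ belongs to a client $j(v)$, and the events of each client form a directed path, possibly empty.

At an event, its owner reads the incoming messages, computes, and sends messages along the outgoing edges. The output $\hat\theta$ is produced at an event $o$. Only the past of $o$ matters, so we assume $v\preceq o$ for all $v$. The model includes time-varying directed graphs, delays, lost messages, and clients that leave.

A *$B$-bit protocol* is any rule for these computations in which the messages between distinct clients have prescribed lengths totaling at most $B\geq1$ bits. It may depend on the network and use shared randomness. Local computation and memory are unrestricted.

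### 2.2. Balanced clocks

A *cut*, or consistent snapshot, is a set $D\subseteq V$ such that $v\preceq v'\in D$ implies $v\in D$. A *clock* is a vector $\lambda\in[0,\infty)^V$. Its reading in a cut $D$ is the vector $\tau(D)\in\mathbb R^N$ given by

$$
\tau_j(D)=\sum_{v\in D,\ j(v)=j}\lambda_v .
$$

Define

$$
\psi_\kappa(t)=4\kappa\sinh^2\frac t{2\sqrt\kappa},\qquad\psi_\infty(t)=t^2 .
$$

We usually write $\psi$ for $\psi_\kappa$. This function is even and convex, $t^2\le\psi(t)\le\psi_1(t)$, and $\psi(t)/t^2$ is nondecreasing for $t>0$.

**Definition 2.1.** A clock is *balanced* if

$$
\frac1{2N^2}\sum_{j,k=1}^N\psi_\kappa\big(\tau_j(D)-\tau_k(D)\big)\le1\quad\text{for every cut }D.\tag{2.2}
$$

The *effective number of rounds* is $\Lambda_\kappa=1+\max\bar\tau(V)$, where the maximum is over balanced clocks.

For $\kappa=\infty$, condition (2.2) says that $\operatorname{sd}(\tau(D))\le1$. For finite $\kappa$, it also penalizes skews beyond $\sqrt\kappa$ exponentially. Comparing the cuts $\{v'\preceq v\}$ and $\{v'\prec v\}$ gives $\lambda_v\sqrt{N-1}/N\le2$. Hence the maximum exists, and

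$$
\lambda_v/N\le2,\qquad\Lambda_\kappa\le1+2n.\tag{2.3}
$$

## 3. Main results

We first describe a server that hands out *jobs*, at most one per client at a time, and accepts the replies in any order. It keeps numbers $s_1,\dots,s_N$, initially zero. Its *time* $\sigma>\max_js_j$ is defined by

$$
\frac1N\sum_{j=1}^N\psi(\sigma-s_j)=1.\tag{3.1}
$$

Initially $\sigma=\psi^{-1}(1)\ge0.96$. The server also keeps a quadratic function $Q$ of $(\theta,\boldsymbol\xi)\in\mathbb R^d\times(\mathbb R^d)^N$, which it minimizes over

$$
Z=\{(\theta,\boldsymbol\xi):\bar\xi+\mu\theta=0\}.
$$

For $\mu>0$, this constraint is the primal-dual relation behind DualFL [15]. The parameters are as follows.

| Regime | $h(s)$ | $\beta(s)$ | $\alpha$ |
|---|---|---|---|
| (A) | $s$ | $\sqrt2R/G$ | $\sqrt2G/R$ |
| (B) | $s^2$ | $4/\mu$ | $0$ |
| (C) | $e^{s/\sqrt\kappa}$ | $2h(s)/L$ | $0$ |

**Algorithm 1 (server operations).** Start from

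$$
Q=Q_0:=\frac\alpha2\|\theta\|^2+\frac1N\sum_j\Big(\frac{\beta(0)}2\|\xi_j\|^2-h(0)\langle\theta,\xi_j\rangle\Big).
$$

Let $z^\circ=(\theta^\circ,\boldsymbol\xi^\circ)$ denote the current minimizer of $Q$ on $Z$. Let $\zeta^\circ$ be its multiplier, so that $z^\circ$ is a critical point of $Q-\langle\zeta^\circ,\bar\xi+\mu\theta\rangle$.

- *Open a job for client $j$.* Give it the stamp $t=\sigma$. Put $w=h(t)-h(s_j)$, $\gamma=\beta(s_j)/w$, and $a=\theta^\circ+\gamma\xi_j^\circ$. Update
$$
Q\leftarrow Q-\frac w{4\gamma N}\|\theta+\gamma\xi_j-a\|^2 .
$$
- *Reply.* Client $j$ returns $x=\arg\min_\theta\{f_j(\theta)+\frac1{2\gamma}\|\theta-a\|^2\}$. Then $y=(a-x)/\g amma\in\partial f_j(x)$.
- *Close the job.* Update
$$
Q\leftarrow Q+\frac w{4\gamma N}\|\theta-x-\gamma(\xi_j-y)\|^2+\frac{\beta(t)-\beta(s_j)}{2N}\|\xi_j-y\|^2 .
$$
Then set $s_j\leftarrow t$ and recompute $\sigma$.
- *Estimate.* Put $\hat\theta=\theta^\circ+\zeta^\circ/h(\sigma)$ in (A) and (B), and $\hat\theta=\theta^\circ$ in (C).

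Closing a job strictly increases $s_j$ to a value at most $\sigma$. Therefore (3.1) again has a unique admissible solution, and it is strictly larger than before.

**Algorithm 2 (ClockFL with server $k$).** At each event, do the following in order.

1. If the event belongs to $k$, close all jobs whose replies have arrived. Then open a job for every client without one, including $k$. Announce the open jobs, $\hat\theta$, and $\sigma$.
2. The owner replies to its most recent known job, unless it has already done so.
3. Forward the most recent announcement and the most recent reply of each client.

The output is the last announced estimate, or the initial estimate $0$ if nothing was announced. Each message carries at most $2N+1$ vectors, besides scalars, and each event solves at most one local problem.

Write $\sigma(b)$ for the time after a server event $b$. Say that a client *acts between* server events $b$ and $b'$ if it has an event $v$ with $b\preceq v\prec b'$. The job that is open for this client after $b$ is then closed by $b'$, and its next job has stamp at least $\sigma(b)$. Applying this twice gives the following property.

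**(P)** If client $j$ acts between $b$ and $b'$ and also between $b'$ and $b''$, then $s_j\ge\sigma(b)$ after $b''$.

### 3.1. Convergence theorems

**Theorem 3.1.** *Algorithm 1 is well defined. After any sequence of operations, the following bounds hold in (A), (B), and (C), respectively:*

$$
E(\hat\theta)-E(\theta^*)\le\frac{\sqrt2\,GR}\sigma,\qquad E(\hat\theta)-E(\theta^*)\le\frac{4G^2}{\mu\sigma^2},\qquad\|\hat\theta-\theta^*\|^2\le2R^2e^{-\sigma/\sqrt\kappa}.
$$

**Theorem 3.2.** *On every network, for all but a fraction $1/(2\ell^2)$ of the clients $k$, the final time of Algorithm 2 satisfies*

$$
\sigma\ge\frac{\Lambda_\kappa}{200\,\ell}.
$$

A uniformly random server therefore succeeds with probability at least $1-1/(2\ell^2)$. For a deterministic algorithm, run all $N$ choices of $k$ in parallel and output the estimate with the largest $\sigma$. Neither version uses advance knowledge of the network. Consequently, the guarantee holds at every event, with $\Lambda_\kappa$ computed on the past of that event.

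### 3.2. Optimality

**Theorem 3.3.** *For every network there is a number $d_0$, depending only on the network, $N$, and $\kappa$, with the following property. If $d\ge d_0\log(2B)$, then for every $B$-bit protocol there is an instance on which, with probability at least $1/3$, the following bounds hold in (A), (B), and (C), respectively:*

$$
E(\hat\theta)-E(\theta^*)\ge\frac{GR}{2\Lambda_\infty},\qquad E(\hat\theta)-E(\theta^*)\ge\frac{G^2}{8\mu\Lambda_\infty^2},\qquad\|\hat\theta-\theta^*\|^2\ge\frac{R^2}{288}e^{-3\Lambda_\kappa/\sqrt\kappa}.
$$

*In (A) and (B), one may take $d_0=\mathcal O(n^4\log(nN))$.*

In particular, the high-dimensional minimax error in (A) lies between

$$
\frac{GR}{2\Lambda_\infty}\qquad\text{and}\qquad\frac{300\lceil\log_2N\rceil\,GR}{\Lambda_\infty}
$$

on every network. In (B), the bounds differ by a factor $\mathcal O(\log^2N)$. In (C), the exponents differ by a factor $\mathcal O(\log N)$.

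### 3.3. Inexact local solvers and finite precision

In (A) and (B), a client may return any pair with

$$
x+\gamma y=a,\qquad f_j(x)+f_j^*(y)-\langle x,y\rangle\le\varepsilon_{\rm loc}.\tag{3.2}
$$

This is a primal-dual gap criterion, as in [15]. The proof of Theorem 3.1 shows that it adds at most $2\varepsilon_{\rm loc}$ to the error, however many jobs are performed.

For a fixed network, the scalar coefficients of ClockFL do not depend on $d$ or on the $f_j$. Its vectors arise from finitely many linear combinations and nonexpansive proximal maps. They are therefore bounded, and Lipschitz in any rounding errors, with constants independent of $d$. Thus $\mathcal O(\log d)$ bits per coordinate preserve the upper bounds up to any fixed additive tolerance. For large $d$, the rounded algorithm is among the protocols covered by Theorem 3.3.

## 4. Extension to short messages

**Theorem 4.1.** *If the network is known in advance, a deterministic protocol attains the bounds of Theorem 3.1 with $\sigma\ge\Lambda_\kappa/(200\ell)$. It sends at most four vectors per message and solves at most one local problem per event.*

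*Proof.* Fix a server $k$. For an event $v$, let $b^-(v)$ be the last server event $\preceq v$, and let $b^+(v)$ be the first server event $\succ v$. The owner of $v$ takes a job if both exist and its previous job, if any, is closed by $b^-(v)$. The job is opened at $b^-(v)$, after the closings there, and is closed at $b^+(v)$.

This schedule satisfies (P). Indeed, let $v$ and $v'$ be the two events in its hypothesis. If the client takes no job from $v$ until just before $v'$, then its previous job is closed by $b'$, so it takes one at $v'$. In either case, some job is opened no earlier than $b$ and closed by $b''$.

The proof of Theorem 3.2 uses only (P) and (3.1). The times do not depend on the $f_j$, so a good server can be chosen in advance.

It remains to implement the operations. Write $Q=\frac\alpha2\|\theta\|^2+\frac1N\sum_jQ_j(\theta,\xi_j)$, and let client $j$ store $Q_j$. By (6.2) below, $Q_j$ is strictly convex in $\xi_j$. Put

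$$
\widetilde Q_j(\theta,\zeta)=\min_{\xi}\{Q_j(\theta,\xi)-\langle\zeta,\xi\rangle\}.
$$

Then $(\theta^\circ,\zeta^\circ)$ is the unique critical point of

$$
\frac\alpha2\|\theta\|^2-\mu\langle\zeta,\theta\rangle+\frac1N\sum_j\widetilde Q_j(\theta,\zeta).
$$

The Hessian of this function is known in advance at every stage, so its critical point determines its linear part. The server stores only $(\theta^\circ,\zeta^\circ)$, which an opening does not change, and every event forwards the most recent value.

From this value and $Q_j$, a client computes $\xi_j^\circ$, then $a$, then its reply. It also computes the two vectors by which closing the job changes the linear part of $\widetilde Q_j$. At each server event, only the sum of these pairs is needed.

Every event $v$ for which $b^+(v)$ exists has an out-neighbor that is either $b^+(v)$ or a non-server event with the same value of $b^+$. Choose one such neighbor for each $v$, and add the pairs along the resulting trees. Each message now carries two vectors from the server and at most two toward it. $\square$

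## 5. Comparison with existing algorithms and convergence theory

| Work | Communication | Rate depends on | Lower bound applies to |
|---|---|---|---|
| DualFL [15], with [3] | complete rounds | number of rounds | complete rounds, restricted methods |
| [16, 17], local assumptions | static graph | eigengap | a worst graph, span methods |
| [8, 9] | time-varying graphs | worst gossip condition number | a worst sequence, span methods |
| [21] | periodic updates | average period | no schedule-specific bound |
| ClockFL | arbitrary | $\Lambda_\kappa$ | each network, all protocols |

Gossip methods use short messages without knowing the future graphs. We obtain either of these properties, but not both together.

The invariant is explicit for static networks. Let the events be $(j,t)$ for $1\le t\le T$, followed by an output event that hears from everyone. Suppose that a message from client $i$ to client $j\neq i$ takes $\operatorname{dist}(i,j)\in\mathbb N$ rounds. The cuts that exclude $o$ correspond to functions $\phi\colon\{1,\dots,N\}\to\{0,\dots,T\}$ with $\phi_j-\phi_i\le\operatorname{dist}(i,j)$. Let $\rho$ be the largest value of $\operatorname{sd}(\phi)$. This is a truncated version of the spread constant of [1].

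**Proposition 5.1.** *For this network, $T/\rho\le\Lambda_\infty\le5T/\rho+3$.*

*Proof.* The clock with $\lambda_{(j,t)}=1/\rho$ and $\lambda_o=0$ is balanced, which gives the first inequality.

Conversely, take a balanced clock and a maximizing $\phi$. Let $\tau_j(t)$ be the reading of client $j$ after round $t$, with $t$ clipped to $[0,T]$. Then

$$
\sum_{t=-T}^{T-1}\big(\tau_j(t+\phi_j)-\tau_j(t)\big)=\phi_j\tau_j(T).
$$

As a vector in $j$, each summand is a difference of readings in two cuts. The right-hand side therefore has standard deviation at most $4T$. Replacing $\tau_j(T)$ by $\bar\tau(T)$ changes it by at most $T$ in $|\cdot|_N$. Hence $\rho\,\bar\tau(T)\le5T$. By (2.3), the output event adds at most $2$. $\square$

For complete rounds, $\rho\asymp1$ and $\Lambda_\infty\asymp T$, as expected.

**Example 5.2 (a remote minority).** In each round, an adversary chooses a connected undirected graph containing a clique on all but $q=\lfloor N^{1/3}\rfloor$ clients.

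Given a cut, let $S_t$ be the set of clients whose $t$th event lies in it, with $S_0$ containing everyone. Then $S_t$ contains $S_{t+1}$ and its neighbors. So $S_t$ is strictly larger than $S_{t+1}$ unless the latter is empty or full. Moreover, $|S_{t+1}|>q$ forces $|S_t|\ge N-q$.

Let $t_0$ be the last index with $|S_{t_0}|>q$. All but $2q$ clients are within one round of $t_0$, and all are within $q+1$ rounds. The variance is thus $\mathcal O(1)$, and $\Lambda_\infty=\Omega(T)$.

In (A), ClockFL therefore needs $\mathcal O(GR\log N/\varepsilon)$ rounds, followed by the final gathering. The diameter can be $q$, so a method that collects all replies before each step would spend order $N^{1/3}$ rounds per step.

**Example 5.3 (a server can lose $\log N$).** On a bounded-degree expander, the method of [17] has error $\mathcal O(GR/T)$ in (A). Suppose instead that clients interact only through a server $k$ and otherwise just relay messages. This is a protocol for the delays $\operatorname{dist}(i,k)+\operatorname{dist}(k,j)$.

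Half of the clients are at distance at least $t_0=\Omega(\log N)$ from $k$. For $T\ge t_0$, take $\phi=0$ on these clients and $\phi=t_0$ on the others. This gives $\rho=\Omega(\log N)$. By Proposition 5.1 and Theorem 3.3, the error is $\Omega(GR\log N/T)$.

## 6. Mathematical theory

Several ingredients below are classical. The change of variables $x\pm\gamma y$ underlies Peaceman–Rachford splitting [12] and was used to tolerate delays in control theory [2]. The initial error in (C) is of the kind used for Point-SAGA [5]. Lemma 6.4 adapts the idea of round elimination for pointer chasing [13, 14] to a partial order.

### 6.1. The quadratic model

*Proof of Theorem 3.1.* Since $a=x+\gamma y$, opening and closing a job together add

$$
-\frac wN\langle\theta-x,\xi_j-y\rangle+\frac{\beta(t)-\beta(s_j)}{2N}\|\xi_j-y\|^2\tag{6.1}
$$

to $Q$. Write $h=h(\sigma)$, $\beta_j=\beta(s_j)$, and $d_j=h-h(s_j)>0$. The sums over closed jobs telescope, so the homogeneous quadratic part of $Q+h\langle\bar\xi+\mu\theta,\theta\rangle$ is

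$$
\Big(\frac\alpha2+\mu h\Big)\|\theta\|^2+\frac1N\sum_j\Big[\frac{\beta_j}2\|\xi_j\|^2+d_j\langle\theta,\xi_j\rangle-\frac{\chi_j}{4\beta_j}\|w_j\theta+\beta_j\xi_j\|^2\Big].\tag{6.2}
$$

Here $\chi_j=1$ if client $j$ has an open job, whose weight then satisfies $0<w_j\le d_j$. Otherwise $\chi_j=0$.

Each bracket is strictly convex in $\xi_j$. For $\chi_j=0$ and $\chi_j=1$, its minimum over $\xi_j$ is, respectively,

$$
-\frac{d_j^2}{2\beta_j}\|\theta\|^2\qquad\text{and}\qquad-\frac{(d_j-w_j/2)^2+w_j^2/4}{\beta_j}\|\theta\|^2.
$$

Both exceed $-d_j^2\|\theta\|^2/\beta_j$ when $\theta\ne0$. By (3.1), the average of $d_j^2/\beta_j$ is as follows.

- In (A), it equals $\alpha/2$.
- In (B), it is at most $\mu h$, because $d_j\le2\sigma(\sigma-s_j)$.
- In (C), it equals $\mu h/2$, because $d_j^2=h\,h(s_j)\,\psi(\sigma-s_j)/\kappa$.

Thus (6.2) is always positive definite, and in (C) it is at least $\frac{\mu h}2\|\theta\|^2$. In particular, $Q$ is strictly convex on $Z$, and the algorithm is well defined.

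An opening subtracts a square that vanishes at $z^\circ$, so it changes neither the minimizer nor the minimum. A closing adds a nonnegative function. Hence $Q(z^\circ)\ge0$ at all times.

*Regime (C).* The point $z^*=(\theta^*,(\nabla f_j(\theta^*))_j)$ lies in $Z$. The last coefficient in (6.1) is $w/(LN)$, so cocoercivity makes (6.1) nonpositive at $z^*$. Open jobs also contribute nonpositive terms. Therefore

$$
\frac{\mu h}2\|\theta^\circ-\theta^*\|^2\le Q(z^*)-Q(z^\circ)\le Q_0(z^*)\le\mu R^2 .
$$

*Regimes (A) and (B).* The function $Q+h\langle\bar\xi+\mu\theta,\theta-\hat\theta\rangle$ is convex on the whole space. By the definition of $\hat\theta$, it has $z^\circ$ as a critical point. Hence

$$
Q(\theta,\boldsymbol\xi)+h\langle\bar\xi+\mu\theta,\theta-\hat\theta\rangle\ge0\quad\text{for all }(\theta,\boldsymbol\xi).\tag{6.3}
$$

Choose $\xi_j\in\partial f_j(\hat\theta)$. For a closed job of client $j$ satisfying (3.2), two subgradient inequalities give

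$$
f_j(\hat\theta)-f_j(\theta)\le\langle\theta-x,\xi_j-y\rangle+\langle\xi_j,\hat\theta-\theta\rangle+\varepsilon_{\rm loc}.
$$

Sum these inequalities with the weights $w$. Add $d_j$ times the inequality $f_j(\hat\theta)-f_j(\theta)\le\langle\xi_j,\hat\theta-\theta\rangle$, so that each client has total weight $h$. Averaging over $j$ yields

$$
\frac hN\sum_j\big(f_j(\hat\theta)-f_j(\theta)\big)\le Q_0(\theta,\boldsymbol\xi)-Q(\theta,\boldsymbol\xi)+h\langle\bar\xi,\hat\theta-\theta\rangle+h\varepsilon_{\rm loc}.
$$

By (6.3), it follows that

$$
E(\hat\theta)-E(\theta)\le\frac{\alpha\|\theta\|^2+\beta(0)G^2}{2h}+\frac\mu2\|\theta-\hat\theta\|^2+\varepsilon_{\rm loc}.
$$

In (A), take $\theta=\theta^*$. In (B), take $\theta=(\hat\theta+\theta^*)/2$ and use strong convexity in the form

$$
E(\theta)\le\tfrac12E(\hat\theta)+\tfrac12E(\theta^*)-\tfrac\mu8\|\hat\theta-\theta^*\|^2 .
$$

The distance terms cancel, and the stated bounds follow. $\square$

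### 6.2. Almost every client is a good server

Fix a balanced clock with $\bar\tau(V)=\Lambda_\kappa-1$.

**Lemma 6.1.**

1. *If two cuts satisfy $\bar\tau(D')-\bar\tau(D)\ge g>0$, then all but a fraction $2/\psi(g/2)$ of the clients have an event in $D'\setminus D$.*
2. *For any nonempty family of at most $N$ cuts,*
$$
\bar\tau\Big(\bigcup_iD_i\Big)\le\max_i\bar\tau(D_i)+\ell,\qquad\bar\tau\Big(\bigcap_iD_i\Big)\ge\min_i\bar\tau(D_i)-\ell .
$$

*Proof.* For two cuts $D$ and $D'$, let $p$ and $p'$ be their readings with the means subtracted. By Jensen's inequality and (2.2), the averages of $\psi(p_j)$ and $\psi(p'_j)$ are at most $2$.

A client with no event in $D'\setminus D$ has $p_j-p'_j\ge g$. For this client, $\psi(p_j)+\psi(p'_j)\ge2\psi(g/2)$. This proves the first claim.

Since the events of each client form a chain, the readings in $D\cup D'$ and $D\cap D'$ are the coordinatewise maximum and minimum of $\tau(D)$ and $\tau(D')$. The average of $\max(p_j,p'_j)$ equals that of $|p_j-p'_j|/2$, which is at most $1$. So the second claim holds for two cuts with $1$ in place of $\ell$. Merging the cuts along a binary tree of depth at most $\ell$ proves it in general. $\square$

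For an event $b$, define

$$
\operatorname{in}(b)=\bar\tau(\{v:v\prec b\}),\qquad\operatorname{out}(b)=\bar\tau(\{v:b\not\preceq v\}).
$$

Both sets are cuts. Both functions are nondecreasing in $b$, and $\operatorname{in}(b)\le\operatorname{out}(b)$. Their difference measures the logical time needed for a round trip through $b$. Put $\Delta=10\ell$.

**Lemma 6.2.** *Let $0\le t\le\bar\tau(V)-\Delta$. All but a fraction $1/(4\ell^2)$ of the clients have an event $b$ with*

$$
t\le\operatorname{in}(b)\le\operatorname{out}(b)\le t+\Delta .
$$

*Proof.* Consider the cuts

$$
D^-=\{b:\operatorname{in}(b)<t\},\qquad D^+=\{b:\operatorname{out}(b)\le t+\Delta\}.
$$

The first is the union of the cuts $\{v\preceq b\}$, where $b$ runs over the last event of each client in $D^-$. By (2.3) and Lemma 6.1, $\bar\tau(D^-)\le t+2+\ell$.

The second is the intersection of the cuts $\{v:b\not\preceq v\}$, where $b$ runs over the first event of each client outside $D^+$. Hence $\bar\tau(D^+)\ge t+\Delta-\ell$.

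Both bounds also hold when the corresponding family is empty. The two means differ by at least $6\ell$. By Lemma 6.1, all but a fraction $2/(9\ell^2)$ of the clients have an event in $D^+\setminus D^-$. $\square$

*Proof of Theorem 3.2.* Let $W$ be the number of windows $[2i\Delta,(2i+1)\Delta]$, $i\ge0$, contained in $[0,\Lambda_\kappa-1]$. Then

$$
\Lambda_\kappa\le(2W+1)\Delta+1.\tag{6.4}
$$

By Lemma 6.2 and Markov's inequality, all but a fraction $1/(2\ell^2)$ of the clients have an event as in that lemma in at least half of the windows. Let the server be such a client. Choose these events $b_1\prec\dots\prec b_K$ from distinct windows, with $K\ge W/2$.

We have $\operatorname{in}(b_{i+r})-\operatorname{out}(b_i)\ge r\Delta$. By Lemma 6.1, the fraction of clients that do not act between $b_i$ and $b_{i+r}$ is at most $2/\psi(5\ell r)$.

We show by induction that $\sigma(b_i)\ge i/4$. Fix $i$. For each client $j$, let $r_j$ be the least $r\ge1$ for which one of the following holds:

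- $2r\ge i$;
- client $j$ acts both between $b_{i-2r}$ and $b_{i-r}$ and between $b_{i-r}$ and $b_i$.

By (P) and the induction hypothesis, $s_j\ge(i-2r_j)/4$ after $b_i$.

The fraction of clients with $r_j>r$ is at most $4/\psi(5\ell r)$. For $r\ge\sqrt N$, this bound is below $1/N$, so the fraction is zero. Convexity gives $\psi((r+1)/2)-\psi(r/2)\le\psi(r)/r$. Therefore

$$
\frac1N\sum_j\psi\Big(\frac{r_j}2\Big)\le\psi\Big(\frac12\Big)+\sum_{1\le r<\sqrt N}\frac{4\psi(r)}{r\,\psi(5\ell r)}\le0.26+\frac{4(1+\ell)}{25\ell^2}<1 .
$$

If $\sigma(b_i)<i/4$, then $0<\sigma(b_i)-s_j<r_j/2$ for every $j$, which contradicts (3.1). This completes the induction.

The final time thus satisfies $\sigma\ge\max\{W/8,\,0.96\}$. By (6.4),

$$
\Lambda_\kappa\le160\ell\sigma+11\ell\le200\ell\sigma .\qquad\square
$$

### 6.3. Dual formulation

If clocks cannot advance far, convex duality supplies a family of cuts that certifies this. The cuts need not be nested. We will use them in place of the single chain of coordinates in the usual lower bounds.

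**Lemma 6.3.** *In each case below, there is a finite family of cuts $(D_i)_{i\in I}$, with $0\in I$ and $D_0=V$, that has the stated properties.*

1. *If $\kappa=\infty$, then $|I|\le n+1$, and there are nonzero $q^i\in\mathbb R^N$ with $q^0=-\mathbf 1$, with $\bar q^{\,i}=0$ for $i\ne0$, and with*
$$
\sum_i|q^i|_N=\Lambda_\infty,\qquad\sum_{i:\,v\in D_i}q^i_{j(v)}\ge0\quad(v\in V).\tag{6.5}
$$
2. *In (C), there are $(r_i,y^i)\in\mathbb R\times\mathbb R^N$ with $\bar y^{\,i}=-\mu r_i$ and $r_0>0$ such that*
$$
\sum_i\Big(r_i^2+\frac{|y^i|_N^2}{\mu L}\Big)\le18e^{3\Lambda_\kappa/\sqrt\kappa}r_0^2,\qquad\sum_{i:\,v\in D_i}y^i_{j(v)}\big(Lr_i-y^i_{j(v)}\big)\ge0\quad(v\in V).\tag{6.6}
$$

*Proof.* (1) The program that defines $\Lambda_\infty-1$ is strictly feasible. Its value therefore equals the attained dual minimum

$$
\min\Big\{\sum_D|p^D|_N:\ \bar p^D=0\ \text{for all cuts }D,\ \ \sum_{D\ni v}p^D_{j(v)}\ge1\ \text{for all }v\Big\}.
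$$

Fix the directions of an optimal solution and optimize over the lengths. This is a linear program in nonnegative variables with $n$ constraints, so at most $n$ nonzero vectors are needed. Take these as the $q^i$, and append $q^0=-\mathbf 1$.

(2) On the subspace $\{(r,y):\bar y=-\mu r\}$, define

$$
\Phi_\omega(r,y)=\frac1N\sum_j\omega_jy_j\Big(\frac{y_j}L-r\Big),\qquad\omega\in\mathbb R^N.
$$

Maximize $S$ over all clocks, not necessarily balanced, subject to

$$
\Phi_{\mathbf 1+\tau(D)}\ge0\quad(D\ne V),\qquad\Phi_{\mathbf 1+\tau(V)}\ge S\mu r^2 .
$$

This semidefinite program is strictly feasible, since $\Phi_{\mathbf 1}=\mu r^2+|y|_N^2/L$. We first bound its value $S^*$.

Take a feasible point with $S\ge0$. For a cut $D$, put $\omega=\mathbf 1+\tau(D)$, and let $H$ be the harmonic mean of $\omega$. At $r=1$ and $y_j=L/2-(L/2+\mu)H/\omega_j$, we have

$$
0\le L\,\Phi_\omega=(L/2+\mu)^2H-L^2\bar\omega/4 .
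$$

Hence $\bar\omega/H\le(1+2/\kappa)^2\le1+8/\kappa$.

Now $\tau'_j=\frac{\sqrt\kappa}3\log(1+\tau_j)$ is the reading of another clock. It is balanced, because $\psi(t)\le\psi(3t)/9$ and

$$
\frac1{2N^2}\sum_{j,k}\psi\big(3(\tau'_j(D)-\tau'_k(D))\big)=\kappa(\bar\omega/H-1)\le8 .
$$

Finally, take $D=V$ and $(r,y)=(1,-\mu\mathbf 1)$. The harmonic mean is at most the geometric mean, so

$$
S\le2\bar\omega\le18H\le18e^{3\bar\tau'(V)/\sqrt\kappa}\le18e^{3\Lambda_\kappa/\sqrt\kappa}.
$$

Strong duality now gives one positive semidefinite multiplier for each cut. Decompose the multipliers into rank-one terms, generated by vectors $(r_i,y^i)$ in the subspace. The dual constraint for $\lambda_v$ is the second inequality in (6.6). The constraint for $S$ and the dual objective read

$$
\mu\sum_{i:\,D_i=V}r_i^2=1,\qquad\sum_i\Phi_{\mathbf 1}(r_i,y^i)=S^* .
$$

After an orthogonal change of the decomposition for $V$, only one of its terms has $r_i\ne0$. Call it $i=0$, and choose its sign so that $r_0>0$. This gives the first inequality in (6.6). $\square$

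### 6.4. Hiding a vector behind each cut

A *label* is a unit vector in $\{\pm m^{-1/2}\}^m$. A *labeling* is a family $u=(u_i)_{i\in I}$ of labels.

**Lemma 6.4.** *Let $(D_i)_{i\in I}$ be cuts with $D_0=V$, and let $0<\delta\le1$. Put*

$$
m=\big\lceil C\delta^{-2}n\log(nN|I|B/\delta)\big\rceil
$$

*for a sufficiently large absolute constant $C$. There are a random labeling $e$ and random finite sets $\mathcal U_1,\dots,\mathcal U_N$ of labelings, each containing $e$, with the following property.*

*Consider any $B$-bit protocol in which client $j$ is given $\mathcal U_j$ and the output is a vector $\hat\theta_0\in\mathbb R^m$. With probability at least $1/3$, both of the following hold.*

1. *For each $j$ and each $u\in\mathcal U_j\setminus\{e\}$, client $j$ has an event $v$ such that $u_i=e_i$ whenever $v\notin D_i$, and $|\langle u_i,e_i\rangle|\le\delta$ whenever $v\in D_i$.*
2. *$\langle e_0,\hat\theta_0\rangle\le0$.*

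*Proof.* Put $B'=B+m(m+1)$ and $M=10^4n^2B'$. Call the indices in $\mathcal H(v)=\{i:v\in D_i\}$ *hidden* at $v$, and call the others *visible*. The set $\mathcal H(v)$ shrinks as $v$ increases.

*Step 1: the inputs.* Suppose that client $j$ has events $v_1\prec\dots\prec v_K$. Take a complete $M$-ary tree $\mathcal T_j$ of depth $K$, and put $\mathcal H(v_{K+1})=\emptyset$. The root carries labels for the indices outside $\mathcal H(v_1)$. Each node at depth $t\ge1$ carries labels for $\mathcal H(v_t)\setminus\mathcal H(v_{t+1})$. Every root-to-leaf path thus carries a labeling, and $\mathcal U_j$ is the set of these labelings.

Draw $e$ uniformly. Independently for each client, write $e$ on a uniformly random path, and fill all other nodes with independent uniform labels. We even give client $j$ its whole tree.

A path that leaves the planted one at depth $t$ agrees with $e$ outside $\mathcal H(v_t)$ and has independent labels on $\mathcal H(v_t)$. By Hoeffding's inequality and the choice of $m$, claim 1 fails with probability at most

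$$
2N|I|M^ne^{-m\delta^2/2}\le0.01 .
$$

*Step 2: one client.* Fix $v=v_t$, and split $e=(e^{\rm vis},e^{\rm hid})$ according to $\mathcal H(v)$. Let $U$ be the uniform law of $e^{\rm hid}$. We claim that, for every set $\mathcal R$ of trees,

$$
\mathrm{KL}\big(\operatorname{Law}(e^{\rm hid}\mid e^{\rm vis},\ \mathcal T_j\in\mathcal R)\,\big\|\,U\big)\le\frac1M\log\frac1{\Pr(\mathcal T_j\in\mathcal R\mid e^{\rm vis})}.\tag{6.7}
$$

To see this, generate $(\mathcal T_j,e)$ in another order. Label the tree uniformly and choose a uniform node at depth $t-1$; this fixes $e^{\rm vis}$. From each of its $M$ children, choose a uniform descending path, and call the label sequences $Y_1,\dots,Y_M$. Finally, set $e^{\rm hid}=Y_J$ for an independent uniform index $J$.

Given $e^{\rm vis}$, the $Y_i$ are independent with law $U$. Conditioning on an event of probability $p$ gives them joint relative entropy at most $\log(1/p)$ with respect to $U^M$. This also bounds the sum of their marginal relative entropies. Averaging over $J$ and using convexity proves (6.7).

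*Step 3: an ideal execution.* By averaging over the shared randomness, we may assume that the protocol is deterministic. Let $\pi_v$ be the messages sent at $v$ to other clients.

Let $\pi_o$ encode the set of labels $u_0$ with $\langle u_0,\hat\theta_0\rangle\le0$. This set always contains at least half of all labels. Homogeneous half-spaces in $\mathbb R^m$ have VC dimension $m$, so by Sauer's lemma there are at most $2^{m(m+1)}$ such sets. Hence there are at most $2^{B'}$ transcripts.

Order the events compatibly with $\preceq$. The past messages $\pi_{\prec v}$ determine the set $\mathcal R_v$ of trees for which client $j=j(v)$ would have sent its recorded earlier messages. Given $e$, the trees are independent, and a partial transcript restricts each tree separately. Therefore, given $e$ and all earlier messages, $\pi_v$ is obtained by applying the protocol's rule to a tree drawn from

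$$
\operatorname{Law}(\mathcal T_j\mid e,\ \mathcal T_j\in\mathcal R_v).
$$

In the *ideal execution*, we instead draw the tree afresh from

$$
\operatorname{Law}(\mathcal T_j\mid e^{\rm vis},\ \mathcal T_j\in\mathcal R_v),
$$

where visibility refers to $v$. A fixed default message is used if the conditioning event is null.

Every index visible in the past of $v$ is also visible at $v$. Thus, in the ideal execution, $e^{\rm hid}$ is uniform and independent of $(e^{\rm vis},\pi_{\prec v},\pi_v)$. In particular, $e_0$ is independent of $\pi_o$. It therefore lies in the set encoded by $\pi_o$ with probability at least $1/2$.

*Step 4: comparison of the executions.* Call $(e^{\rm vis},\pi_{\prec v})$ *rare* if

$$
\Pr(\mathcal T_j\in\mathcal R_v\mid e^{\rm vis})<2^{-2B'}.
$$

In the real execution, this probability bounds the conditional probability of $\pi_{\prec v}$ given $e^{\rm vis}$. So a rare value occurs with probability at most $2^{-B'}$.

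Fix a value that is not rare. Draw $(\mathcal T_j,e^{\rm hid})$ conditionally on $e^{\rm vis}$ and on $\mathcal T_j\in\mathcal R_v$. Let $\nu$ be the resulting joint law of the next message and $e^{\rm hid}$. Its message marginal $\nu_\pi$ is the ideal transition law. Its conditional law given $e^{\rm hid}$ is the real transition law.

Apply (6.7) to the part of $\mathcal R_v$ that produces each possible message. The message has entropy at most $B'\log2$, so the inequalities of Pinsker and Jensen give

$$
\mathrm{TV}(\nu,\nu_\pi\otimes U)\le\sqrt{\frac{3B'\log2}{2M}}\le\sqrt{\frac{2B'}M}.
$$

The same bound holds between the $e^{\rm hid}$-marginal of $\nu$ and $U$. By the triangle inequality, the real and ideal transition laws are at total variation distance at most $2\sqrt{2B'/M}$, on average over $e^{\rm hid}\sim U$.

Couple the two executions with the same $e$, using a maximal coupling for each message until they first disagree. The subprobability law of the agreeing histories is dominated by the laws of both executions. We may therefore use the real execution to bound rare histories, and the ideal execution to average over the others. The probability of any disagreement is at most

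$$
n\Big(2^{-B'}+2\sqrt{2B'/M}\Big)\le0.04 .
$$

Both claims thus hold with probability at least $0.5-0.04-0.01>1/3$. $\square$

### 6.5. Proof of Theorem 3.3

Apply Lemma 6.4 to the cuts from Lemma 6.3. We work in $(\mathbb R^m)^I$ and let the $f_j$ ignore any further coordinates. In each regime, $f_j$ will be determined by $\mathcal U_j$.

We show that claim 1 of Lemma 6.4 makes the instance admissible, and that both claims together force the stated error. Averaging then gives one admissible instance on which the protocol has that error with probability at least $1/3$.

*Regime (A).* Write $\Lambda=\Lambda_\infty$, and put

$$
\varepsilon=\frac{GR}\Lambda,\qquad\delta=\frac1{2\Lambda},\qquad r_i=R\sqrt{\frac{|q^i|_N}\Lambda},\qquad\theta^\sharp=(r_ie_i)_{i\in I}.
$$

Then $\|\theta^\sharp\|=R$. Define

$$
A_{j,u}(\theta)=\varepsilon\sum_iq^i_j\Big(\frac{\langle u_i,\theta_i\rangle}{r_i}-1\Big)-\varepsilon\delta\sum_i|q^i_j|,\qquad f_j=\max\Big\{0,\ \max_{u\in\mathcal U_j}A_{j,u}\Big\}.
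$$

The mean square of the Lipschitz constants is at most $\varepsilon^2\sum_i|q^i|_N^2/r_i^2=G^2$.

Clearly $A_{j,e}(\theta^\sharp)\le0$. For $u\ne e$, take the event $v$ from claim 1. By (6.5),

$$
A_{j,u}(\theta^\sharp)\le-\varepsilon\sum_{i:\,v\in D_i}q^i_j\le0 .
$$

Thus $\theta^\sharp$ minimizes $E$, with value $0$, and the instance is admissible. On the other hand, $e$ belongs to every $\mathcal U_j$. Claim 2 therefore gives

$$
E(\hat\theta)\ge\frac1N\sum_jA_{j,e}(\hat\theta)\ge\varepsilon\Big(1-\frac{\langle e_0,\hat\theta_0\rangle}{r_0}\Big)-\varepsilon\delta\Lambda\ge\frac\varepsilon2 .
$$

The bound on $d_0$ follows from $|I|\le n+1$ and (2.3).

*Regime (B).* Use the same $f_j$ with $R=G/(2\mu\Lambda)$. Comparing $\hat\theta$ with $\theta^\sharp$, we get

$$
E(\hat\theta)-E(\theta^*)\ge\frac{GR}{2\Lambda}-\frac{\mu R^2}2=\frac{G^2}{8\mu\Lambda^2}.
$$

*Regime (C).* Scale the vectors in (6.6) so that the first sum equals $R^2/4$. Put

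$$
\theta^\sharp=(r_ie_i)_{i\in I},\qquad\eta_{j,u}=(y^i_ju_i)_{i\in I},\qquad\mathcal C_j=\operatorname{conv}\{\eta_{j,u}:u\in\mathcal U_j\},
$$

and define

$$
f_j(\theta)=\max_{\eta\in\mathcal C_j}\Big\{\langle\eta,\theta\rangle-\frac{\|\eta\|^2}{2L}\Big\}.
$$

The gradient of $f_j$ at $\theta$ is the projection of $L\theta$ onto $\mathcal C_j$. So $f_j$ is convex and $L$-smooth.

For $u\in\mathcal U_j\setminus\{e\}$, claim 1 and (6.6) give

$$
\langle L\theta^\sharp-\eta_{j,e},\ \eta_{j,u}-\eta_{j,e}\rangle=\sum_{i:\,v\in D_i}y^i_j(Lr_i-y^i_j)\big(\langle u_i,e_i\rangle-1\big)\le C_1\delta,
$$

where $C_1$ is independent of $\delta$, $m$, and $B$. By linearity, the bound holds with any point of $\mathcal C_j$ in place of $\eta_{j,u}$. Apply it to $\nabla f_j(\theta^\sharp)$ and add the variational inequality of the projection. This yields

$$
\|\nabla f_j(\theta^\sharp)-\eta_{j,e}\|^2\le C_1\delta .
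$$

The average of the $\eta_{j,e}$ is $-\mu\theta^\sharp$, so $\|\nabla E(\theta^\sharp)\|\le\sqrt{C_1\delta}$. By strong convexity and smoothness,

$$
\|\theta^*-\theta^\sharp\|\le\frac{\sqrt{C_1\delta}}\mu,\qquad\|\nabla f_j(\theta^*)-\eta_{j,e}\|\le(1+\kappa)\sqrt{C_1\delta}.
$$

Choose $\delta$ so small that the instance satisfies (C) and $\|\theta^*-\theta^\sharp\|\le r_0/2$. By homogeneity, this choice depends only on the network, $N$, and $\kappa$.

Claim 2 gives $\|\hat\theta-\theta^\sharp\|\ge r_0$. By (6.6), we conclude that

$$
\|\hat\theta-\theta^*\|^2\ge\frac{r_0^2}4\ge\frac{R^2}{288}e^{-3\Lambda_\kappa/\sqrt\kappa}.\qquad\square
$$

## 7. Conclusion

Up to a factor $\mathcal O(\log N)$, a network supports as many rounds of accelerated convex optimization as it supports ticks of a balanced clock. If such a clock can advance far, almost every client can act as the server. If it cannot, the dual certificate produces convex costs that no protocol can minimize accurately.

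### 7.1. Limitations and future works

A factor $\log N$ remains between the upper and lower bounds. Example 5.3 shows that methods with one server cannot avoid it, but we do not know whether $\Lambda_\kappa$ describes the best peer-to-peer protocol up to an absolute constant. We also do not know whether short messages suffice when the network is not known in advance.

The lower bound requires high dimension and lets the costs depend on the network. It therefore describes availability that may be correlated with the data. Random client sampling that is independent of the data can be faster [19], and its optimal rate is not determined here. Finally, we have not treated nonconvex costs, and we have not tested ClockFL numerically.

## References

1. N. Alon, R. Boppana, and J. Spencer, *An asymptotic isoperimetric inequality*, Geom. Funct. Anal., 8 (1998).
2. R. J. Anderson and M. W. Spong, *Bilateral control of teleoperators with time delay*, IEEE Trans. Automat. Control, 34 (1989).
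3. Y. Arjevani and O. Shamir, *Communication complexity of distributed convex learning and optimization*, NeurIPS, 2015.
4. K. M. Chandy and L. Lamport, *Distributed snapshots: determining global states of distributed systems*, ACM Trans. Comput. Syst., 3 (1985).
5. A. Defazio, *A simple practical accelerated method for finite sums*, NeurIPS, 2016.
6. D. Dvinskikh, A. Novitskii, D. Yarmoshik, A. Rogozin, V. Matyukhin, and A. Gasnikov, *Accelerated consensus and decentralized optimization over slowly varying networks*, arXiv:2609.33824.
7. M. Even, H. Hendrikx, and L. Massoulié, *Asynchronous speedup in decentralized optimization*, arXiv:2106.03585.
8. D. Kovalev, E. Borodich, A. Gasnikov, and D. Feoktistov, *Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks*, NeurIPS, 2024.
9. D. Kovalev, E. Gasanov, A. Gasnikov, and P. Richtárik, *Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks*, NeurIPS, 2021.
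10. L. Lamport, *Time, clocks, and the ordering of events in a distributed system*, Comm. ACM, 21 (1978).
11. G. Lan, S. Lee, and Y. Zhou, *Communication-efficient algorithms for decentralized and stochastic optimization*, Math. Program., 180 (2020).
12. P.-L. Lions and B. Mercier, *Splitting algorithms for the sum of two nonlinear operators*, SIAM J. Numer. Anal., 16 (1979).
13. P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson, *On data structures and asymmetric communication complexity*, J. Comput. System Sci., 57 (1998).
14. N. Nisan and A. Wigderson, *Rounds in communication complexity revisited*, SIAM J. Comput., 22 (1993).
15. J. Park and J. Xu, *DualFL: a duality-based federated learning algorithm with communication acceleration in the general convex regime*, arXiv:2305.10294.
16. K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, *Optimal algorithms for smooth and strongly convex distributed optimization in networks*, ICML, 2017.
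17. K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, *Optimal algorithms for non-smooth distributed optimization in networks*, NeurIPS, 2018.
18. A. Tyurin, *Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics*, arXiv:2408.04929.
19. B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, NeurIPS, 2016.
20. B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, *Graph oracle models, lower bounds, and gaps for parallel stochastic optimization*, NeurIPS, 2018.
21. J. Zhang and P. Jaillet, *Multi-timescale primal dual hybrid gradient with application to distributed optimization*, arXiv:2506.15387.
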